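# Domain invariant projection with unrestricted function classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain invariant projection (DIP) minimizes the source risk over features that have the same distribution in the source and the target. Chen and Bühlmann (2021) proved that linear DIP has low target risk in linear anticausal models with mean shifts. We ask what DIP computes in the same model when its function class is unrestricted. For Gaussian noise we solve the population problem exactly. The solution is unique and smooth. Whenever adaptation is needed, it is worse than linear DIP: it loses on the target at least three times what it gains on the source, and the constant three is sharp. For large shifts, its target predictions follow the one direction that linear DIP discards, with the sign reversed. In high dimension, it becomes the unadapted source predictor censored at an independent random threshold. We also show, without Gaussian or linear assumptions, that many shifted irrelevant covariates keep unrestricted DIP away from the oracle risk whenever its constraint is active.

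## 1. Introduction

Many domain adaptation (DA) methods look for features that predict the source label well and are equally distributed in the source and the target. Domain invariant projection (Baktashmotlagh et al., 2013) does this with linear features, and domain-adversarial training (Ganin et al., 2016) does it with neural networks.

Chen and Bühlmann (2021) identified a setting in which the principle works. The label causes the covariates through a linear structural causal model (SCM), the covariates receive a mean shift, and the label is not perturbed. There, linear DIP has equal source and target risks, and for a random shift in dimension $d$ its excess risk is $O(1/d)$. They also invented a variant with absolute values, DIPAbs, to show that an ill-chosen function class can hurt. They left unsettled what a large class would do.

This leaves a concrete question. *In the model where linear DIP is guaranteed to work, which predictor does DIP select when it may use every measurable function?* The linear solution is still feasible, and the two covariate distributions have the same support, so the source risk sees every part of the target. One might expect the linear solution to remain optimal, or to be one of several optima. Neither is true.

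**Our contributions:** First, we solve the unrestricted problem for Gaussian noise, and show that penalized DIP over growing function classes converges to the solution. Second, we compare the solution $f^*$ with linear DIP. For the source risk $R$ and the target risk $\tilde R$, every shift that biases source least squares gives
$$\tilde R(f^*)-\tilde R(f_{\rm DIP})\ \ge\ 3\,\big[R(f_{\rm DIP})-R(f^*)\big]\ >\ 0 .$$
In the very example that Chen and Bühlmann use to illustrate the success of DIP, $f^*$ is negatively correlated with the target label. Third, we find the high-dimensional limit of unrestricted DIP by an argument that needs neither Gaussian noise nor linearity.

Section 2 discusses earlier work, and Section 3 gives the setup and two examples. The results are in Section 4 and their proofs are in the appendices.

## 2. Related work

**Failures of invariant representations:** When the supports are disjoint, a flexible encoder can match the target to the source arbitrarily (Shu et al., 2018), and perfect invariance with zero source error is compatible with large target error (Johansson et al., 2019; Zhao et al., 2019). Zhao et al. (2019) prove a lower bound when the label distributions differ. Chuang et al. (2019) give upper bounds that grow with encoder complexity, and observe experimentally that deep encoders can hurt. Their illustrative example uses disjoint supports and a label shift. Wu et al. (2025) study label-flipping features, whose correlation with the label changes sign across domains.

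Our Gaussian model has common support, no label shift and no linear label-flipping feature, so none of these results decides the question. We prove that the unique optimum is worse than the linear one for all nondegenerate parameter values, and we quantify the gap.

**Regression under demographic parity:** The DIP constraint is demographic parity for a predictor that does not observe the group. Optimal classifiers under this constraint threshold the regression function at a level depending on the group probabilities (Menon and Williamson, 2018; Gaucher et al., 2023), and can rely on irrelevant features (Lipton et al., 2018). Building on a reformulation by Chzhen and Schreuder (2020), Divol and Gaucher (2024) reduce the regression problem to optimal transport. They show that if the optimal classifiers are nested, in the spirit of Chiappori et al. (2017), then they are the level sets of the optimal regressor. Nestedness can fail, and the general problem is solved numerically (Generali Lince et al., 2026).

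We borrow this level-set construction. The new step is Lemma A.1, which proves nestedness for Gaussian shifts, together with the stronger inequalities behind the factor three. That literature evaluates the risk that is being minimized. Our results concern the risk in a second domain with a different regression function.

## 3. Preliminaries and problem setup

We write $\varphi,\Phi$ for the standard normal density and distribution function, and $Z$ for a standard normal variable. Further, $\bar F=1-F$, $f_\#P$ is the law of $f$ under $P$, and $W_1$ is the Wasserstein-1 distance.

### 3.1 Domain adaptation problem setup

We take the setting of Theorem 1 of Chen and Bühlmann (2021), with Gaussian noise.

**Assumption 1.** The source data satisfy $Y=\varepsilon_Y$ and $X=\mathbf BX+bY+a+\varepsilon_X$, where $\mathbb I_d-\mathbf B$ is invertible. The noises $\varepsilon_X\sim\mathcal N(0,\Sigma)$ and $\varepsilon_Y\sim\mathcal N(0,\sigma^2)$ are independent and nondegenerate. The target data satisfy the same equations with $\tilde a$ in place of $a$, and $b^\top\Sigma^{-1}(\tilde a-a)\neq0$.

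The last condition says that adaptation is needed. Without it, source least squares is both invariant and optimal on the target.

The Bayes risk in either domain is $R_0=\sigma^2/(1+\sigma^2b^\top\Sigma^{-1}b)$. Put $V=\sigma^2-R_0$, $\Gamma=\Sigma+\sigma^2bb^\top$ and
$$\Delta=\|\Gamma^{-1/2}(\tilde a-a)\|_2,\qquad c=\frac{\sigma^2\,|b^\top\Gamma^{-1}(\tilde a-a)|}{\Delta\sqrt V}\in(0,1],\qquad s=\sqrt{1-c^2},\qquad m=c\Delta .$$
Thus $\Delta$ is the size of the shift and $c$ is the cosine of its angle with the signal.

Let $z$ be a suitable rotation of $\Gamma^{-1/2}((\mathbb I_d-\mathbf B)x-a)$, and measure the label in units of $\pm\sqrt V$. The covariate laws and regression functions of the source and the target become
$$P=\mathcal N(0,\mathbb I_d),\quad \eta(z)=cz_1+sz_2,\qquad\qquad Q=\mathcal N(\Delta e_1,\mathbb I_d),\quad \tilde\eta=\eta-m .$$
With $\delta=\Delta/2$ and $w=z_1-\delta$, the likelihood ratio is $L=dQ/dP=e^{\Delta w}$. We work with the normalized excess risks
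$$\mathcal E(f)=\mathbb E_P(f-\eta)^2,\qquad \tilde{\mathcal E}(f)=\mathbb E_Q(f-\tilde\eta)^2 .$$
In the original units, $R=R_0+V\mathcal E$ and $\tilde R=R_0+V\tilde{\mathcal E}$.

### 3.2 Baseline and unrestricted DA methods

- **OLSSrc** is $\eta$, with $\mathcal E=0$ and $\tilde{\mathcal E}=m^2$.
- **Causal** is the constant $0$, with $\mathcal E=\tilde{\mathcal E}=1$.
- **DIP** is the linear estimator $f_{\rm DIP}=sz_2$, with $\mathcal E=\tilde{\mathcal E}=c^2$. It is the same whether means or entire distributions are matched.
- **DIPFull** minimizes the source risk of $u\circ v$ over all measurable $u,v$ with $v_\#P=v_\#Q$.

Call $f$ *invariant* if $f_\#P=f_\#Q$. A function of an invariant feature is invariant, and $u$ may be the identity. So DIPFull is
$$f^*\in\arg\min\{\mathcal E(f):\ f\text{ measurable and invariant}\}.\tag{1}$$

### 3.3 Simple motivating examples

**Example 1: one covariate.** If $d=1$, then $c=1$ and linear DIP is constant.

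**Proposition 1.** *Under Assumption 1 with $c=1$, the almost everywhere unique solution of (1) is*
$$f_{\rm fold}=\delta-w\tanh(\delta w).$$
*It satisfies $\mathcal E(f_{\rm fold})=e^{-\Delta^2/8}\,\mathbb E[Z^2/\cosh(\delta Z)]$ and $\tilde{\mathcal E}(f_{\rm fold})=4-3\,\mathcal E(f_{\rm fold})$.*

The optimal feature is $|w|$, the distance to the midpoint of the two means. So the absolute value in DIPAbs, introduced as an artificial bad choice, is what the objective itself prefers.

**Example 2: three covariates.** Example 2 of Chen and Bühlmann (2021) has $\mathbf B=0$, $b=(1,1,0)^\top$, $\Sigma=0.1\,\mathbb I_3$, $\sigma^2=0.2$ and $a=-\tilde a=(1,1,1)^\top$. Hence $\Delta^2=56$, $c^2=2/7$ and $m=4$. The last column below follows from Theorem 5.

| | Causal | OLSSrc | DIP | DIPFull |
|---|---|---|---|---|
| Source risk | 0.200 | 0.040 | 0.086 | 0.040 |
| Target risk | 0.200 | 2.600 | 0.086 | between 0.39 and 0.54 |

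DIPFull matches the distributions exactly and nearly attains the source Bayes risk $0.040$. On the target it is much worse than predicting zero.

## 4. Target risk of unrestricted DIP

### 4.1 The population solution

**Theorem 2.** *Let Assumption 1 hold with $c<1$. For each $t\in\mathbb R$ there is a unique $\mu(t)$ such that the set $\{\eta-t>\mu(t)(L-1)\}$ has equal probability under $P$ and $Q$. The function $\mu$ is smooth, with*
$$0<\mu<c/\Delta,\qquad 0<\mu'<1/2 .$$
*The equation*
$$f^*+\mu(f^*)\,(L-1)=\eta\tag{2}$$
*defines a smooth invariant function $f^*$, and every measurable $f$ satisfies*
$$\mathcal E(f)+\frac{2c}{\Delta}\,W_1(f_\#P,f_\#Q)\ \ge\ \mathcal E(f^*)+\frac12\,\mathbb E_P(f-f^*)^2 .\tag{3}$$
*In particular, $f^*$ is the almost everywhere unique solution of (1).*

The proof is in Appendix A. Inequality (3) shows that $f^*$ also governs DIP with a finite penalty and a large finite model.

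**Corollary 3.** *In the setting of Theorem 2, suppose that one of the following holds.*

*(a) The classes $\mathcal F_k$ satisfy $\inf_{f\in\mathcal F_k}\|f-f^*\|_{L^2(P+Q)}\to0$, and $f_k$ minimizes $\mathcal E(f)+\lambda W_1(f_\#P,f_\#Q)$ over $\mathcal F_k$ up to $o(1)$, for a fixed $\lambda\ge2c/\Delta$.*

*(b) $\limsup_k\mathcal E(f_k)\le\mathcal E(f^*)$ and $\mathcal D(f_{k\#}P,f_{k\#}Q)\to0$, for a metric $\mathcal D$ that metrizes weak convergence.*

*Then $f_k\to f^*$ in probability under $P$ and $Q$, and $\liminf_k\tilde{\mathcal E}(f_k)\ge\tilde{\mathcal E}(f^*)$.*

Part (a) covers sigmoidal networks of growing width (Hornik, 1991). Part (b) covers unrestricted DIP with a Gaussian-kernel maximum mean discrepancy penalty on the predictions, as its weight tends to infinity.

### 4.2 Comparison with linear DIP

**Theorem 4.** *Under Assumption 1,*
$$\tilde{\mathcal E}(f^*)-\tilde{\mathcal E}(f_{\rm DIP})\ \ge\ 3\,\big[\mathcal E(f_{\rm DIP})-\mathcal E(f^*)\big]\ >\ 0 ,$$
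*with equality in the first inequality if and only if $c=1$. Moreover, $\mathbb E_Q[\partial_1f^*]\le-\mathbb E_P[\partial_1f^*]<0$.*

The proof is in Appendix B. The true slope along the shift is $c>0$ in both domains. Linear DIP sets it to zero, whereas DIPFull gives it the wrong average sign on the target.

Both predictors are exactly invariant. Choosing between them by source risk, which is a valid way to choose among linear DIP estimators, therefore always selects the worse one.

The next result describes large shifts. Let $\Psi(x)=\mathbb E(Z-x)_+$.

**Theorem 5.** *Let Assumption 1 hold with $c<1$, and put $\epsilon=\frac2m\big(\frac{1+c}{\Delta}+4\Psi(\frac m4)\big)$. Then $\mathcal E(f^*)\le c^2e^{-\Delta^2/8}$, and*
$$\mathbb E_Q\big(f^*+(z_1-\Delta)\big)^2\le 2(1+c)\epsilon+c^2e^{-\Delta^2/8},$$
$$2(1+c)(1-\epsilon)-3c^2e^{-\Delta^2/8}\ \le\ \tilde{\mathcal E}(f^*)\ \le\ 2(1+c).$$

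Fix any $c>0$, however small, and let $\Delta\to\infty$. The target prediction approaches $-(z_1-\Delta)$. It ignores the invariant coordinate $z_2$, which carries a fraction $1-c^2$ of the signal. The excess target risk tends to $2+2c$, against $c^2$ for linear DIP and $1$ for a constant.

In Example 2, $\epsilon<0.27$, so $\tilde{\mathcal E}(f^*)>2.23$. By Equation (7) below, any value above $2$ forces a negative correlation with the target label.

### 4.3 Many shifted covariates

Linear DIP is at its best when many covariates are shifted, so that $\Delta$ is large while $m$ stays bounded. We treat this regime without Assumption 1.

**Assumption 2.** For each $n$, the covariate laws $P_n,Q_n$ on a Euclidean space are mutually absolutely continuous, with $L_n=dQ_n/dP_n$. The source regression function is $\eta_n$.

1. Under $Q_n$, $\log L_n$ has a continuous distribution function $K_n$, and $\sup_x[K_n(x+1)-K_n(x)]\to0$.
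2. Under $P_n$, $\eta_n$ converges in law to $F$, and $\eta_n^2$ is uniformly integrable.
3. Under $Q_n$, with $U_n=K_n(\log L_n)$, the pair $(\eta_n,U_n)$ converges in law to $G\otimes{\rm Unif}(0,1)$.

The rank $U_n$ is small for the target points that most resemble the source. Let $f_n$ be any solution of (1) for the $n$-th problem. Solutions always exist if the covariates include an independent, unshifted uniform variable (Appendix C.1).

**Theorem 6.** *Under Assumption 2, $\mathbb E_{P_n}(f_n-\eta_n)^2\to0$. Suppose also that $F$ and $G$ are continuous and concentrated on an open interval $I$, on which $\bar G>0$ and $S=\bar F/\bar G$ is strictly decreasing. Put $\vartheta(u)=\sup\{y\in I:S(y)\ge u\}$. Then*
$$f_n-\min\{\eta_n,\vartheta(U_n)\}\to0\quad\text{in }Q_n\text{-probability}.$$

The proof is in Appendix C. The condition on $S$ holds when $F$ has a strictly log-concave density on $\mathbb R$ and $G$ is a translate of $F$ to the right. A translate to the left is handled by changing the sign of the label.

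The source risk gives a target point the weight $1/L_n$, and these weights span many orders of magnitude. In the limit, target points choose their predictions in increasing order of $U_n$. Each takes the value nearest to $\eta_n$ that is still available under $F$, as in a serial dictatorship. The distributions end up matched by censoring at a threshold unrelated to the signal.

**Corollary 7.** *Under Assumption 1, if $\Delta\to\infty$ and $m\to m_0\in(0,\infty)$, then $\tilde{\mathcal E}(f_{\rm DIP})\to0$, while*
$$\tilde{\mathcal E}(f^*)\to e(m_0):=2+2\,\mathbb E\log\Phi(Z+m_0)>0 .$$

This covers the random-shift setting of Chen and Bühlmann (2021), in which $\Sigma\propto\mathbb I_d$ and $\tilde a-a\sim\mathcal N(0,\tau^2\mathbb I_d)$. With $\|b\|_2$ and the noise levels fixed, $\Delta^2$ is of order $d$ and the law of $m$ does not depend on $d$. Their $O(1/d)$ excess risk becomes a constant.

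The function $e$ is strictly concave and increases from $0$ to $2$. Hence $e(m)>m^2$ on an interval $(0,m_*)$, where numerically $m_*\approx1.2$. In this range DIPFull is also worse than no adaptation.

Finally, take any DA problem $(X_0,Y)$ with square-integrable labels and mutually absolutely continuous covariate laws $P_0,Q_0$. Append $n$ i.i.d. covariates that are independent of $(X_0,Y)$, with law $p$ in the source and $q$ in the target. Assume that $p$ and $q$ are mutually absolutely continuous, and that $\log(dq/dp)$ has a continuous law with finite variance under $q$. Any nonzero Gaussian mean shift qualifies.

**Corollary 8.** *If the source regression function $\eta(X_0)$ is invariant, then $f_n=\eta(X_0)$. Otherwise, there is no measurable $h$ and no subsequence along which $f_n-h(X_0)\to0$ in $Q_n$-probability. In that case the target risk of $f_n$ stays bounded away from the target Bayes risk as $n\to\infty$.*

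## 5. Discussion

The guarantee for DIP in the anticausal model depends on restricting the function class. When the restriction is removed, the objective has a single optimum, and that optimum is worse on the target. Corollary 3 shows that better approximation and optimization lead towards it.

All of our statements are at the population level. For large $\Delta$, the optimum on the target is determined by regions of exponentially small source probability. A network trained on a moderate sample may therefore be governed by its inductive bias instead. Theorem 4 compares the linear class with the unrestricted one, and does not assert that the risk is monotone in between. We do not know whether it extends to non-Gaussian noise in fixed dimension.

## Appendix A. Proofs related to Theorem 2

### A.1 The level sets

Let $c<1$, and let $\varphi_s$ be the $\mathcal N(0,s^2)$ density. For $t,\mu\in\mathbb R$ put
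$$g(w)=t+\mu(e^{\Delta w}-1)-c(w+\delta),\qquad \mathcal A=\{\eta-t>\mu(L-1)\}=\{sz_2>g(w)\},$$
$$\Theta(t,\mu)=Q(\mathcal A)-P(\mathcal A),\qquad \alpha=\mathbb E_P[z_1\mathbf 1_{\mathcal A}],\qquad \tilde\alpha=\mathbb E_Q[(z_1-\Delta)\mathbf 1_{\mathcal A}].$$

**Lemma A.1.** *For each $t$, $\Theta(t,\cdot)$ has a unique zero $\mu(t)$. It is smooth in $t$, with $0<\mu<c/\Delta$ and $0<\mu'<1/2$. At this zero, $\alpha>0$ and $\alpha+\tilde\alpha<0$.*

*Proof.* Let $p_j=\mathbb E_P[L^j\varphi_s(g(w))]>0$. All moments of $L$ are finite, so $\Theta=\mathbb E_P[(L-1)\bar\Phi(g/s)]$ is smooth, and
$$\partial_t\Theta=p_0-p_1,\qquad \partial_\mu\Theta=-\mathbb E_P[(L-1)^2\varphi_s(g)]=-(p_2-2p_1+p_0)<0.\tag{4}$$

**Step 1: the zero.** We have $\Theta(t,0)=\bar\Phi(t-m)-\bar\Phi(t)>0$.

For $\mu>0$, the function $g$ is strictly convex and tends to $+\infty$ at both ends. For $y>\min g$, the set $\{g<y\}$ is therefore an interval $(k-r,k+r)$, whose radius $r=r(y)$ increases continuously from $0$ to $\infty$. The equation $g(k-r)=g(k+r)$ gives
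$$e^{\Delta k}=\frac{c\,r}{\mu\sinh(\Delta r)} .$$
So the center $k=k(y)$ decreases strictly from $\Delta^{-1}\log\frac{c}{\mu\Delta}$ to $-\infty$.

The difference of the two densities of $w$ is $\omega(w)=\varphi(w-\delta)-\varphi(w+\delta)$. It is odd, and positive for $w>0$. Conditioning on $sz_2=y$ gives
$$\Theta=\int D(y)\varphi_s(y)\,dy,\qquad D(y)=\int_{k-r}^{k+r}\omega=\int_{|k-r|}^{|k+r|}\omega ,$$
where the last integral is oriented and $D=0$ for $y\le\min g$. Thus $D(y)$ has the sign of $k(y)$.

If $\mu\ge c/\Delta$, then $k<0$ throughout and $\Theta<0$. By (4) and the implicit function theorem, there is a unique zero $\mu(t)\in(0,c/\Delta)$, and it is smooth in $t$.

From now on $\mu=\mu(t)$. Since $\int D\varphi_s=0$, the center $k$ vanishes at a unique level $y_0>\min g$. We have $D>0$ on $(\min g,y_0)$ and $D<0$ on $(y_0,\infty)$. Write $r_0=r(y_0)$.

**Step 2: $p_0>p_1$.** Increasing $t$ adds a constant to $g$, so $\Theta(t+x,\mu)=\int D(y)\varphi_s(y+x)\,dy$. Differentiating at $x=0$ and using $\int D\varphi_s=0$,
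$$p_0-p_1=s^{-2}\int(y_0-y)\,D(y)\,\varphi_s(y)\,dy>0 .$$

**Step 3: $\alpha+\tilde\alpha<0$.** We have
$$(w+\delta)\varphi(w+\delta)+(w-\delta)\varphi(w-\delta)=\omega(w)h(w),\qquad h(w)=w\coth(\delta w)-\delta .$$
The function $h$ is even and strictly increasing in $|w|$. Subtracting $h(r_0)\Theta=0$ gives
$$\alpha+\tilde\alpha=\int_{y>\min g}\varphi_s(y)\int_{|k-r|}^{|k+r|}\omega(w)\,[h(w)-h(r_0)]\,dw\,dy .$$
The intervals $\{g<y\}$ increase with $y$, and the one at level $y_0$ is $(-r_0,r_0)$. For $y<y_0$ we thus have $|k-r|<|k+r|<r_0$, and the inner integrand is negative. For $y>y_0$ we have $r_0<|k+r|<|k-r|$, so the integrand is positive and the orientation is reversed. The inner integral is negative in both cases.

**Step 4: the slope.** Put $\kappa=\mu\Delta/c\in(0,1)$, so that $g'=c(\kappa L-1)$. Gaussian integration by parts in $z_1$ gives
$$\alpha=-\mathbb E_P[g'\varphi_s(g)]=c(p_0-\kappa p_1),\qquad \tilde\alpha=-\mathbb E_Q[g'\varphi_s(g)]=c(p_1-\kappa p_2).$$
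Step 2 gives $\alpha>0$. Step 3 gives $p_0+p_1<\kappa(p_1+p_2)$, hence $p_2>p_0$. By (4),
$$\mu'=\frac{p_0-p_1}{2(p_0-p_1)+(p_2-p_0)}\in(0,\tfrac12).\qquad\blacksquare$$

### A.2 Proof of Theorem 2

For fixed $z$, the map $t\mapsto t+\mu(t)(L-1)$ has derivative $1+\mu'(t)(L-1)>1/2$. So (2) has a unique solution $f^*(z)$, which is smooth in $z$. Moreover,
$$\{f^*>t\}=\{\eta-t>\mu(t)(L-1)\},$$
so $f^*$ is invariant. It is square-integrable because $|f^*-\eta|\le(c/\Delta)|L-1|$.

Let $\Lambda(t)=\int_0^t\mu$ and
$$q_z(t)=(t-\eta)^2+2\Lambda(t)(L-1).\tag{5}$$
Then $q_z'(f^*)=0$ and $q_z''>1$, so $q_z(f)\ge q_z(f^*)+\frac12(f-f^*)^2$ pointwise. If the left side of (3) is finite, then $f$ is integrable under $P$ and $Q$, and
$$\mathbb E_P\,q_z(f)=\mathcal E(f)+2\,[\mathbb E_Q\Lambda(f)-\mathbb E_P\Lambda(f)].\tag{6}$$
The bracket vanishes for $f^*$. In general it is at most $(c/\Delta)W_1(f_\#P,f_\#Q)$, because $\Lambda$ is $(c/\Delta)$-Lipschitz. This proves (3). $\blacksquare$

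### A.3 Proof of Proposition 1

The reflection $w\mapsto-w$ exchanges $P$ and $Q$, so $f_{\rm fold}$ is invariant. Define $\mu(t)=r/\sinh(\Delta r)$ when $t=\delta-r\tanh(\delta r)$ with $r>0$, and $\mu(t)=1/\Delta$ for $t\ge\delta$.

The function $w\mapsto w+\delta-t-\mu(t)(e^{\Delta w}-1)$ is strictly concave. It vanishes at $\pm r$ when $t<\delta$, and it is negative when $t>\delta$. So it has the sign of $f_{\rm fold}-t$, and (5) is uniquely minimized at $t=f_{\rm fold}$. Optimality and uniqueness follow from (6).

Under $P$, the density of $w$ is $\varphi(w)e^{-\delta w-\delta^2/2}$. Therefore
$$\mathcal E(f_{\rm fold})=\mathbb E_P[w^2(1+\tanh\delta w)^2]=e^{-\delta^2/2}\,\mathbb E[Z^2/\cosh(\delta Z)].$$
Also $f_{\rm fold}=\mathbb E_P[z_1\mid|w|]$. With $\gamma=\mathbb E_Pf_{\rm fold}^2$, this gives $\mathbb E_P[z_1f_{\rm fold}]=\gamma$, and by reflection $\mathbb E_Q[(z_1-\Delta)f_{\rm fold}]=-\gamma$. Hence $\mathcal E=1-\gamma$ and $\tilde{\mathcal E}=1+3\gamma$. $\blacksquare$

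### A.4 Proof of Corollary 3

(a) The objective is continuous on $L^2(P+Q)$, so its value at $f_k$ is at most $\mathcal E(f^*)+o(1)$. By (3), $f_k\to f^*$ in $L^2(P)$.

(b) The laws $f_{k\#}P$ have bounded second moments for large $k$, so they are tight. Along any subsequence on which they converge weakly, $f_{k\#}Q$ has the same limit. Hence the truncations $f_k^M$ of $f_k$ to $[-M,M]$ satisfy $W_1(f^M_{k\#}P,f^M_{k\#}Q)\to0$.

Pointwise, $(f_k^M-\eta)^2\le(f_k-\eta)^2+(|\eta|-M)_+^2$. So (3) gives
$$\limsup_k\mathbb E_P(f_k^M-f^*)^2\le2\,\mathbb E(|Z|-M)_+^2 .$$
Since $\limsup_kP(|f_k|>M)=O(M^{-2})$, letting $M\to\infty$ yields convergence in $P$-probability.

In both cases, $Q\ll P$ gives convergence in $Q$-probability, and Fatou's lemma gives the risk bound. $\blacksquare$

## Appendix B. Proofs related to Theorems 4 and 5

For $c=1$, Theorem 4 follows from Appendix A.3 and Gaussian integration by parts. Let $c<1$, and write $f=f^*$, $\mu=\mu(f)$ and $\mu'=\mu'(f)$. Differentiating (2) gives
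$$\nabla f=\frac{\nabla\eta-\mu\Delta L\,e_1}{J},\qquad J=1+\mu'(L-1)>\tfrac12 .$$
Define
$$A=\mathbb E_P\partial_1f,\quad \tilde A=\mathbb E_Q\partial_1f,\quad \beta=\mathbb E_PJ^{-1},\quad\tilde\beta=\mathbb E_QJ^{-1},\quad\gamma=\mathbb E_Pf^2=\mathbb E_Qf^2 .$$
The predictor $\mathbb E_P[\eta\mid f]$ is invariant and has source risk no larger than that of $f$. By uniqueness, $f=\mathbb E_P[\eta\mid f]$. Together with Gaussian integration by parts, this gives
$$\begin{aligned}\mathcal E(f)&=1-\gamma,&\gamma&=\mathbb E_P[f\eta]=cA+s^2\beta,\\ \tilde{\mathcal E}(f)&=1+\gamma-2\tilde\gamma,\qquad&\tilde\gamma&:=\mathbb E_Q[f\tilde\eta]=c\tilde A+s^2\tilde\beta.\end{aligned}\tag{7}$$

### B.1 Proof of Theorem 4

By (2), $f$ depends on $z_1$, so $f\ne f_{\rm DIP}$. Uniqueness gives $\mathcal E(f)<c^2$.

Write $f=\int(\mathbf 1\{f>t\}-\mathbf 1\{t<0\})\,dt$. Fubini's theorem gives $A=\mathbb E_P[z_1f]=\int\alpha\,dt$, and likewise $\tilde A=\int\tilde\alpha\,dt$. By Lemma A.1,
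$$A>0,\qquad A+\tilde A<0 .$$
This is the claim about the slopes.

Next, multiplying out verifies the identity
$$\frac{1+L}{J}=2+(1-2\mu')(L-1)-\frac{\mu'(1-2\mu')(L-1)^2}{J}.$$
The middle term has $P$-mean zero, because $1-2\mu'$ is a bounded function of the invariant predictor $f$. Since $0<\mu'<1/2$, we obtain $\beta+\tilde\beta<2$. Now (7) gives
$$\tilde{\mathcal E}(f)+3\,\mathcal E(f)=4-2c(A+\tilde A)-2s^2(\beta+\tilde\beta)>4c^2 .$$
This is the stated inequality, because $\mathcal E(f_{\rm DIP})=\tilde{\mathcal E}(f_{\rm DIP})=c^2$. $\blacksquare$

### B.2 Proof of Theorem 5

**Source risk:** The predictor $cf_{\rm fold}+sz_2$ is invariant. Hence $1-\gamma=\mathcal E(f)\le c^2e^{-\Delta^2/8}$.

**Bound on $\tilde\beta$:** Taking $P$-expectations in $L/J\le1+(1-\mu')(L-1)$ gives $\tilde\beta\le1$. By Cauchy–Schwarz, $|\tilde A|=|\mathbb E_Q[(z_1-\Delta)f]|\le1$. Put $N=\mu L>0$. The formula for $\partial_1f$ gives
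$$\Delta\,\mathbb E_Q[N/J]=c\tilde\beta-\tilde A\le1+c.\tag{8}$$
By (2), $N=\eta-f+\mu>m+\tilde\eta-f$. Therefore
$$m/2\le N+(f-m/4)_++(-\tilde\eta-m/4)_+ .$$
Under $Q$, $\tilde\eta$ is standard normal. By invariance and Jensen's inequality applied to $f=\mathbb E_P[\eta\mid f]$, we also have $\mathbb E_Q(f-x)_+\le\Psi(x)$. Divide the last display by $J$, take $Q$-expectations, and use (8) and $J>1/2$. This gives $\tilde\beta\le\epsilon$.

**Bound on $\tilde A$:** Let $\mathcal I=\varphi\circ\Phi^{-1}$. The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) states that a set of standard Gaussian measure $x$ has Gaussian perimeter at least $\mathcal I(x)$. With the coarea formula and invariance, it gives
$$\mathbb E_Q\|\nabla f\|_2\ge\int\mathcal I(Q(f>t))\,dt=\int\mathcal I(P(f>t))\,dt\ge\int\mathbb E_P[\eta\mathbf 1\{f>t\}]\,dt=\gamma .$$
The second inequality holds because, among sets of given probability, a half-space $\{\eta>x\}$ maximizes the integral of $\eta$. On the other hand, $\|\nabla f\|_2\le(1+\Delta N)/J$. By (8),
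$$-\tilde A\ge\gamma-(1+c)\tilde\beta .$$

**Conclusion:** The last inequality gives
$$\mathbb E_Q(f+z_1-\Delta)^2=1+\gamma+2\tilde A\le1-\gamma+2(1+c)\epsilon .$$
Since $c(1+c)+s^2=1+c$, it also gives $\tilde\gamma\le-c\gamma+(1+c)\epsilon$. In the other direction, $\tilde\gamma\ge c\tilde A\ge-c$. Substituting into (7) and using $1-c^2e^{-\Delta^2/8}\le\gamma\le1$ proves both risk bounds. $\blacksquare$

## Appendix C. Proofs related to Theorem 6

### C.1 Existence and source risk

For existence at fixed $n$, consider the laws of $(\eta_n,L_n,f)$ under $P_n$ along a minimizing sequence. They are tight, and the marginal of the first two coordinates is fixed. The constraints $\mathbb E[h(f)(L_n-1)]=0$ for bounded continuous $h$ pass to a weak limit, and the risk is lower semicontinuous. An independent uniform covariate realizes the limit as a measurable predictor.

Let $\nu=Q_n-P_n=(L_n-1)P_n$, so that $f$ is invariant exactly when $f_\#\nu=0$. Its positive and negative parts $\nu_\pm$ are atomless and have equal mass. We use the standard fact that a finite atomless measure can be pushed forward to any measure on $\mathbb R$ of the same mass.

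We have $Q_n(L_n\le x)\le x$ for every $x>0$. With Assumption 2.1, this gives $Q_n(L_n\le C)\to0$ for every $C$. Since $P_n(L_n>1)\le Q_n(L_n\le C)+1/C$, we get $P_n(L_n>1)\to0$.

Let $\eta_n^M$ be the truncation of $\eta_n$ to $[-M,M]$. Define a predictor that equals $\eta_n^M$ on $\{L_n\le1\}$, and that pushes $\nu_+$ to $(\eta_n^M)_\#\nu_-$ on $\{L_n>1\}$. It is invariant and bounded by $M$, so
$$\mathbb E_{P_n}(f_n-\eta_n)^2\le\mathbb E_{P_n}(\eta_n-\eta_n^M)^2+2\,\mathbb E_{P_n}[(\eta_n^2+M^2)\mathbf 1\{L_n>1\}].$$
Letting $n\to\infty$ and then $M\to\infty$ proves the first claim of Theorem 6.

By invariance, $f_n$ converges in law to $F$ under $Q_n$. Hence the laws of $(\eta_n,U_n,f_n)$ under $Q_n$ are tight. Let $\pi$ be any subsequential limit.

### C.2 An exchange argument

The following lemma is a limiting form of cyclical monotonicity in optimal transport (Villani, 2009).

**Lemma C.1.** *If $(x,u,t)$ and $(x',u',t')$ lie in the support of $\pi$ and $0<u<u'$, then $|x-t|\le|x-t'|$.*

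*Proof.* Suppose not. Choose $0<u_0<u<u_1<u_2<u'$. Take bounded open boxes $O,O'$ around the two points, with middle coordinates in $(u_0,u_1)$ and above $u_2$ respectively. If the boxes are small, there are $\zeta,C>0$ such that
$$(x_1-t_1)^2-(x_1-t_2)^2\ge\zeta,\qquad(x_2-t_1)^2\le C$$
for all $(x_1,\cdot,t_1)\in O$ and $(x_2,\cdot,t_2)\in O'$.

Choose $\ell_i$ with $K_n(\log\ell_i)=u_i$. Then $\ell_0\to\infty$ by Appendix C.1, and $\ell_2/\ell_1\to\infty$ by Assumption 2.1.

For large $n$ along the subsequence, the preimages of $O$ and $O'$ under $(\eta_n,U_n,f_n)$ have positive probability. On the first, $1<L_n<\ell_1$. On the second, $L_n>\ell_2$. Choose subsets $E,E'$ of them with $\nu(E)=\nu(E')=\theta>0$.

Redefine $f_n$ on $E$ so that it pushes $\nu|_E$ to the original $(f_n)_\#(\nu|_{E'})$, and symmetrically on $E'$. The new predictor is invariant. Its source risk changes by at most
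$$-\zeta P_n(E)+CP_n(E')\le\theta\Big(-\frac{\zeta}{\ell_1}+\frac{C}{\ell_2-1}\Big).$$
This is negative for large $n$, which contradicts optimality. $\blacksquare$

### C.3 Proof of Theorem 6

Let $(\xi,U,T)\sim\pi$. Then $\xi\sim G$ is independent of the uniform variable $U$, and $T\sim F$. Fix $u\in(0,1)$. Let $C_u$ be the support of the measure $\pi(T\in\cdot\,,U>u)$, and let $H_u(y)=\pi(T>y,U>u)$. By Lemma C.1, almost surely on $\{U\le u\}$,
$$|\xi-T|\le|\xi-y|\quad\text{for all }y\in C_u.\tag{9}$$
On this event, $\xi>y$ implies $T\ge y$, and $\xi<y$ implies $T\le y$. Since $F$ and $G$ have no atoms, $\pi(T>y,U\le u)=u\bar G(y)$ for $y\in C_u$. That is,
$$H_u(y)=D_u(y):=\bar F(y)-u\bar G(y)\qquad\text{for }y\in C_u .$$

On $I$ we have $D_u=\bar G\,(S-u)$. So $D_u$ decreases strictly and continuously from $1-u$ to $0$ on $(\inf I,\vartheta(u))$, and it takes no value in $(0,1-u)$ elsewhere. The continuous function $H_u$ takes every value in $(0,1-u)$ at some point of $C_u$. It follows that $H_u=D_u$ on $(\inf I,\vartheta(u))$, and that $C_u$ is the closure of this interval.

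By (9) and the definition of $C_u$, the following hold almost surely for all rational $u\in(0,1)$:

- if $U\le u$ and $\xi<\vartheta(u)$, then $T=\xi$;
- if $U\le u$ and $\xi\ge\vartheta(u)$, then $T\ge\vartheta(u)$;
- if $U>u$, then $T\le\vartheta(u)$.

The map $\vartheta$ is nonincreasing and continuous into $(\inf I,\sup I]$. Letting $u$ approach $U$ from both sides gives $T=\min\{\xi,\vartheta(U)\}$. This holds for every subsequential limit, so the continuous mapping theorem completes the proof. $\blacksquare$

### C.4 Proof of Corollary 7

Here $c\to0$, so $\tilde{\mathcal E}(f_{\rm DIP})\to0$. Under $Q$, we have $\log L\sim\mathcal N(\Delta^2/2,\Delta^2)$, $U_n=\Phi(z_1-\Delta)$ and $\eta=m+c(z_1-\Delta)+sz_2$. So Assumption 2 holds with $F=\mathcal N(0,1)$ and $G=\mathcal N(m_0,1)$. The ratio $S(y)=\bar\Phi(y)/\bar\Phi(y-m_0)$ is strictly decreasing.

By Theorem 6, $(\tilde\eta,f^*)$ converges in law under $Q$ to $(Z,T)$, where $T=\min\{Z+m_0,\vartheta(U)\}$ is standard normal. Invariance and the first claim of Theorem 6 make $(f^*)^2$ uniformly integrable. Hence $\tilde{\mathcal E}(f^*)\to2-2\,\mathbb E[ZT]$. Gaussian integration by parts given $U$, followed by Tonelli's theorem, yields
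$$\mathbb E[ZT]=\Pr\big(Z+m_0<\vartheta(U)\big)=\int\bar\Phi(z+m_0)\frac{\varphi(z)}{\bar\Phi(z)}\,dz=-\int\varphi(x+m_0)\log\bar\Phi(x)\,dx .$$
The last expression equals $-\mathbb E\log\Phi(Z+m_0)$. Finally, $e(0)=0$ because $\Phi(Z)$ is uniform, and $\log\Phi$ is strictly increasing and strictly concave. $\blacksquare$

### C.5 Proof of Corollary 8

The first claim is immediate. For the second, $\log L_n$ is the sum of $\log(dQ_0/dP_0)(X_0)$ and $n$ i.i.d. terms independent of $X_0$. Its law is continuous. The central limit theorem gives Assumption 2.1. It also shows that $U_n$ differs by a term vanishing in probability from a function of the appended covariates alone. Thus Assumption 2 holds with $F=\eta_\#P_0$ and $G=\eta_\#Q_0$.

Suppose that $f_n-h(X_0)\to0$ in $Q_n$-probability along a subsequence. Then we may take $\pi$ to be the law of $(\eta(X_0),U,h(X_0))$, with $X_0\sim Q_0$ independent of $U$, and $h(X_0)\sim F$. By this product structure, Lemma C.1 gives
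$$|\eta(X_0)-h(X_0)|\le{\rm dist}\big(\eta(X_0),{\rm supp}\,F\big)\quad Q_0\text{-almost surely}.$$
The right side is zero because $Q_0\ll P_0$. So $h=\eta$ almost surely and $F=G$, which means that $\eta$ is invariant. Taking $h$ to be the target regression function gives the statement about the risk. $\blacksquare$

## References

- M. Baktashmotlagh, M. Harandi, B. Lovell and M. Salzmann. Unsupervised domain adaptation by domain invariant projection. *ICCV*, 2013.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
- Y. Chen and P. Bühlmann. Domain adaptation under structural causal models. *JMLR* 22, 2021.
- P.-A. Chiappori, R. McCann and B. Pass. Multi-to one-dimensional optimal transport. *Comm. Pure Appl. Math.* 70, 2017.
- C.-Y. Chuang, A. Torralba and S. Jegelka. The role of embedding complexity in domain-invariant representations. arXiv:1910.05804, 2019.
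- E. Chzhen and N. Schreuder. An example of prediction which complies with demographic parity and equalizes group-wise risks in the context of regression. arXiv:2011.07158, 2020.
- V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.
- Y. Ganin et al. Domain-adversarial training of neural networks. *JMLR* 17, 2016.
- S. Gaucher, N. Schreuder and E. Chzhen. Fair learning with Wasserstein barycenters for non-decomposable performance measures. *AISTATS*, 2023.
- M. Generali Lince, V. Divol, R. Flamary, S. Gaucher and P. Loiseau. Geometry of relaxed fair regression: a unified framework for aware and unaware settings. arXiv:2605.28233, 2026.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.
- F. Johansson, D. Sontag and R. Ranganath. Support and invertibility in domain-invariant representations. *AISTATS*, 2019.
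- Z. Lipton, J. McAuley and A. Chouldechova. Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*, 2018.
- A. Menon and R. Williamson. The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*, 2018.
- R. Shu, H. Bui, H. Narui and S. Ermon. A DIRT-T approach to unsupervised domain adaptation. *ICLR*, 2018.
- V. Sudakov and B. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI* 41, 1974.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- K. Wu, Y. Chen, W. Ha and B. Yu. Prominent roles of conditionally invariant components in domain adaptation: theory and algorithms. *JMLR* 26, 2025.
- H. Zhao, R. Tachet des Combes, K. Zhang and G. Gordon. On learning invariant representations for domain adaptation. *ICML*, 2019.
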